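# The Exact Cost of Learning in Revenue Management with Unknown Demand Parameters

Claude

*Autonomous unpublished manuscript*

We study quantity-based network revenue management (RM) with $k$ periods, i.i.d. requests for finitely many products, integer resource requirements, and unknown arrival probabilities. The best existing controls earn within $O(1)$ of the optimal control that knows these probabilities. We show how small this gap can be. For every such network, degenerate or not, we give a control that loses only $k^{-1/2}$, up to logarithms, after its first $\log^2 k$ periods. Under a regularity condition, which mainly restricts the resource requirements of unprofitable products, we then determine the best achievable limits of the gap. They are the risks of a sequential classification problem that has no capacity constraint. In this regular case, posterior-mean bid prices attain the least limiting Bayes gap, and the gap can be driven to zero when no product is unprofitable.

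*Subject classifications:* Inventory/production: approximations/heuristics, stochastic. Dynamic programming: applications. Statistics: Bayesian.

## 1. Introduction

We consider a seller who accepts or rejects requests at fixed prices, has limited inventories, and must learn the demand rates while selling. Such a seller loses revenue for two reasons: demand is random, and its distribution is unknown. The first loss is shared by a seller who knows the rates. The purpose of this paper is to compute the second.

Our starting point is Jasin (2015), who studies the *Probabilistic Allocation Control* (PAC) of Jasin and Kumar (2012) with estimated rates. When the deterministic linear program (DLP) is nondegenerate, his Theorem 2 bounds the loss in a problem of size $k$ by $O(\log^2 k)$. The bound is $O(1)$ if the DLP sells every product. Chen et al. (2024) obtain $O(1)$ without the latter restriction. Xie et al. (2026) remove nondegeneracy, measuring loss against the hindsight optimum as Bumpensanti and Wang (2020) and Vera and Banerjee (2021) do for known rates. Li et al. (2024) keep the $O(1)$ bound with $O(\log\log k)$ LP solves, and Li and Zhang (2026) keep it with none. All of these results leave a constant gap to the optimal known-rate control. They do not say how much of that constant is unavoidable.

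We ask three questions. Can the gap tend to zero? If not, what is its smallest limit? Which control attains it? Assuming integer resource requirements and stationary positive rates, we prove the following.

- In every network, any control can be replaced after its first $n$ decisions by one fixed procedure, at an expected cost of at most $O(e^{-\Omega(n)}+k^{-1/2}\log^{12}k)$, simultaneously for all rates bounded away from zero (Theorem 1).
- At *regular* rates (Definition 2), the gap converges to an explicit sum of classification costs, and no control can beat the best such sums (Theorem 2). Regularity allows degeneracy. It holds in Jasin's setting whenever the DLP sells every product, and there his $O(1)$ becomes a gap of $O(k^{-1/2}\log^{12}k)$ to the optimal control.
- For a prior on regular rates, we find the limit of the optimal Bayes gap and a bid-price rule that attains it (Theorem 3). This answers, in that setting, Jasin's closing question about using prior information.

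The improvement is not only one of analysis. In a two-fare example where our gap vanishes, the gap of PAC and of similar LP-based controls does not (Proposition 3).

Several ingredients are borrowed. Rounding an LP acceptance probability at one half, and the coupling used to analyze it, come from Arlotto and Gurvich (2019) and Vera and Banerjee (2021). Switching to a dynamic program late in the horizon goes back to Cooper and Homem-de-Mello (2007). Our upper bound is an information relaxation (Brown et al. 2010) of the same form as the phase-aware benchmark of Arlotto et al. (2026), who use it to prove $O(1)$ gaps for known rates. We also use the periodicity of integer programs (Gomory 1965) and averaged dual prices (Talluri and van Ryzin 1999).

Section 2 gives the model. Sections 3 and 4 treat the later and the earlier part of the horizon. Section 5 works out two examples, and §6 concludes. All proofs are in the appendix.

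## 2. Model

### 2.1. The Setting

Product $j\in\mathcal J$ has price $f_j\ge0$ and uses the resource vector $A^j$, the $j$th column of a nonnegative **integer** matrix $A$. Rational matrices are covered by a change of units; Jasin (2015) also allows irrational ones. A period without a request counts as a request for a dummy product $0$, with $f_0=0$ and $A^0=0$. We omit this product if every period has a request.

The requests $j_1,j_2,\dots$ are i.i.d. with distribution $\lambda$, and the seller observes all of them. We assume that $\lambda\in\Lambda_\eta=\{\lambda:\lambda_j\ge\eta\text{ for all }j\in\mathcal J\}$ for some $\eta>0$, which the seller need not know. Let $\hat\lambda(t)$ be the empirical distribution of the first $t$ requests, and let $C(t)$ be the capacity left at the end of period $t$.

We write $\|\cdot\|$ for the maximum norm, $e_j$ for a unit vector, $\bar f=\max_jf_j$, and $a=\max\{1,\max_{ij}A_{ij}\}$.

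### 2.2. The Stochastic and Deterministic Formulations

Let $V_s(c)$ be the optimal expected revenue from capacity $c$ and $s$ periods when $\lambda$ is known. Thus $V_0=0$ and
$$V_{s+1}(c)=\sum_j\lambda_j\max\{V_s(c),\ f_j+V_s(c-A^j)\},$$
where the second option requires $A^j\le c$. The deterministic formulation is
$$\mathbf{DLP}[c,d]:\qquad \varphi(c,d)=\max\{f'x:\ Ax\le c,\ 0\le x\le d\}.$$
Let $H(c,d)$ be the optimal value when $x$ must be integer. By duality, $\varphi(c,d)$ is the minimum of $p'c+\mu'd$ over the finitely many vertices of $\{(p,\mu)\ge0:A'p+\mu\ge f\}$. We call these the *dual vertices*.

### 2.3. Performance Measure and Asymptotic Setting

Fix $C>0$. The $k$th problem has $k$ periods and capacity $C^k=\lfloor kC\rfloor$. The *gap* of a control $\pi$ with total revenue $R_\pi$ is
$$G^k_\pi(\lambda)=V_k(C^k)-\mathbf E[R_\pi].$$
Jasin's loss $V_{\rm DLP}-\mathbf E[R_\pi]$ equals $G^k_\pi$ plus a term that no control affects. Minimizing one therefore minimizes the other.

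Suppose that product $j$ is requested in period $t$ at capacity $c\ge A^j$, and put $\Delta_t=V_{k-t}(c)-V_{k-t}(c-A^j)$. The *cost* $\kappa_t$ of the decision is $(\Delta_t-f_j)^+$ for an acceptance and $(f_j-\Delta_t)^+$ for a rejection. If $c\not\ge A^j$, put $\kappa_t=0$. Telescoping the Bellman equation gives
$$G^k_\pi(\lambda)=\sum_{t=1}^k\mathbf E[\kappa_t^\pi],\qquad \kappa_t^\pi\ge0.\tag{1}$$

**Definition 1 (Safe Decision).** With capacity $c$ and $s$ periods left, including the current one, accepting $j$ is *$\delta$-safe* if $\mathbf{DLP}[c,s\lambda]$ has an optimal solution with $x_j\ge\delta s$. Rejecting $j$ is *$\delta$-safe* if it has one with $s\lambda_j-x_j\ge\delta s$.

If $\delta\le\eta/2$, at least one of the two decisions is $\delta$-safe. Throughout, we use
$$t_0=\lceil\log^2k\rceil,\qquad \ell=\lceil\log^5k\rceil,\qquad \xi_k=k^{-1/2}\log^{12}k.$$
The letter $M$ denotes positive constants that may change from line to line and depend only on $A,f,\eta$, and on $\delta$ where it appears. Constants $M(\lambda)$ may also depend on $C$ and $\lambda$. All bounds are for $k$ above a threshold with the same dependence.

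## 3. The Impact of Re-Optimizations and a Final Dynamic Program

In this section, we show that only the first few decisions matter. Given any control $\pi$ and $0\le n\le t_0$, define the control $\pi[n]$ as follows. Every acceptance is subject to available capacity.

**Rounded PAC with learning and a final dynamic program**

1. During $(0,n]$, follow $\pi$.
2. In each period $t\in(n,t_0]$, apply the *LP rule*: solve $\mathbf{DLP}[C,\hat\lambda(t)]$, and accept a request for $j$ if and only if $x_j\ge\hat\lambda_j(t)/2$.
3. Let $t_{i+1}=\min\{t_i+\lceil(k-t_i)/\log k\rceil,\ k-\ell\}$. At each time $t_i<k-\ell$, do:
   - Solve $\mathbf{DLP}[C(t_i),(k-t_i)\hat\lambda(t_0)]$.
   - During $(t_i,t_{i+1}]$, accept a request for $j$ if and only if $x_j\ge(k-t_i)\hat\lambda_j(t_0)/2$.
4. During the last $\ell$ periods, follow the dynamic program that is optimal for the rates $\hat\lambda(k-\ell)$.

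Steps 2–4 solve $O(\log^2k)$ LPs and one dynamic program, whose size is polylogarithmic in $k$ for a fixed network. Steps 3 and 4 use only two estimates.

**Theorem 1.** *For every $C>0$, every $\lambda\in\Lambda_\eta$, every control $\pi$, and every $0\le n\le t_0$,*
$$G^k_{\pi[n]}(\lambda)\ \le\ \sum_{t=1}^n\mathbf E[\kappa^\pi_t]+M\big(e^{-n/M}+\xi_k\big)\ \le\ G^k_\pi(\lambda)+M\big(e^{-n/M}+\xi_k\big).$$

The theorem needs neither nondegeneracy nor a unique LP solution. Taking $n=0$ recovers a bounded gap. Taking $n=t_0$ shows that Steps 3 and 4 are optimal up to $M\xi_k$, whatever was done before them. The proof rests on the following proposition.

**Proposition 1.** *Let $0<\delta\le\eta/2$ and $k/2\le\tau\le k$. Suppose that a control starts with integer capacity $c$ and $\tau$ periods, makes only $\delta$-safe decisions until $\ell$ periods remain, and then acts optimally for $\lambda$. Its expected revenue is at least $V_\tau(c)-M\ell^2/\sqrt k$. Consequently, a $\delta$-safe decision with at least $k/2$ periods left costs at most $M\ell^2/\sqrt k$.*

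**Remark 1 (Why Hindsight Is Not Enough).** A safe decision rarely lowers the hindsight optimum. However, the optimal control itself falls short of hindsight by a constant, and that constant could depend on which of several LP-optimal plans is followed. We exclude this by showing that a safe seller can imitate the best possible continuation, after diverting a few requests at random to correct its inventory.

## 4. The Impact of the Learning Periods

We now evaluate the sum in Theorem 1. Let $J_0$ be the set of *zero* products, those with $x_j=0$ in every optimal solution of $\mathbf{DLP}[C,\lambda]$. Let $I_0$ be the set of resources that are slack in some optimal solution.

**Definition 2 (Regular Rates).** The vector $\lambda$ is *regular* if:

- (R1) $0\in\mathcal J$ or $A\lambda\not\le C$.
- (R2) For each $j\in J_0$, the column $A^j$ is an integer combination of the vectors $\{A^i:i\notin J_0\}$ and $\{e_i:i\in I_0\}$.

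Condition (R1) is weaker than the scarcity assumption of Jasin (2015). Condition (R2) holds in each of these cases:

- $J_0=\varnothing$.
- Every zero product shares its itinerary with a nonzero product.
- Every resource outside $I_0$ has a nonzero product that uses one unit of it and nothing else.
- $A$ is totally unimodular and the DLP has a nondegenerate optimal basis.

Let $\zeta$ be a centered Gaussian vector with covariance $\operatorname{diag}(\lambda)-\lambda\lambda'$. Among the dual vertices that are optimal for $\mathbf{DLP}[C,\lambda]$, let $(p(\zeta),\mu(\zeta))$ minimize $\mu'\zeta$. For regular $\lambda$, define the *opportunity cost*
$$\theta_j(\lambda)=\mathbf E[p(\zeta)'A^j].$$
We verify in §A.4 that ties do not affect this definition. If the dual solution is unique, $\theta_j$ is the usual additive bid price.

A *rule* $\sigma$ is a sequence of acceptance probabilities $\sigma_t(j_1,\dots,j_t)\in[0,1]$ that depend on neither $k$ nor $\lambda$. Its *risk* is $L(\sigma,\lambda)=\lim_nL_n(\sigma,\lambda)$, where
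$$L_n(\sigma,\lambda)=\sum_{t=1}^n\mathbf E_\lambda\Big[\sigma_t\,\big(\theta_{j_t}(\lambda)-f_{j_t}\big)^++(1-\sigma_t)\big(f_{j_t}-\theta_{j_t}(\lambda)\big)^+\Big].$$
This is the risk of guessing, request by request, whether the price exceeds the opportunity cost. It involves no inventory dynamics and no horizon.

**Theorem 2.**

*(a) For every rule $\sigma$ and every regular $\lambda$,*
$$\big|G^k_{\sigma[t_0]}(\lambda)-L_{t_0}(\sigma,\lambda)\big|\le M(\lambda)\,\xi_k.$$
*In particular, $G^k_{\sigma[t_0]}(\lambda)\to L(\sigma,\lambda)$.*

*(b) Let $\pi^k$ be any controls that do not use $\lambda$. Every subsequence has a further subsequence and a rule $\sigma$ along which*
$$\liminf G^k_{\pi^k}(\lambda)\ge L(\sigma,\lambda)\qquad\text{for all regular }\lambda.$$

*(c) The LP rule has risk at most $M$ at every regular $\lambda\in\Lambda_\eta$. If $\lambda$ is regular and $J_0=\varnothing$, the rule that accepts everything has risk $0$, so the resulting gap is at most $M(\lambda)\xi_k$.*

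Two comments follow. First, (a) and (b) match, so the undominated limiting gaps are exactly the undominated risks. For a finite set $\Lambda$ of regular vectors, the minimax gap therefore converges to $\inf_\sigma\max_{\lambda\in\Lambda}L(\sigma,\lambda)$.

Second, we can say exactly when learning is free. Let $\Lambda$ be any set of regular vectors. Some sequence of controls has a vanishing gap at every point of $\Lambda$ **if and only if** there are no $j\in\mathcal J$ and $\lambda,\tilde\lambda\in\Lambda$ with $\theta_j(\lambda)>f_j>\theta_j(\tilde\lambda)$. If there are none, a rule that looks only at the current product has zero risk on $\Lambda$. Otherwise, the first term of the risk is positive at $\lambda$ or at $\tilde\lambda$.

When learning is not free, a prior $\nu$ selects the best rule. The *posterior-mean bid-price rule* $\sigma^\nu$ accepts the request in period $t$ if and only if
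$$f_{j_t}\ge\mathbf E_\nu[\theta_{j_t}(\lambda)\mid j_1,\dots,j_t].$$

**Theorem 3.** *Let $\nu$ be a prior concentrated on the regular vectors in $\Lambda_\eta$. Then*
$$\lim_{k\to\infty}\ \inf_\pi\int G^k_\pi(\lambda)\,d\nu(\lambda)=\int L(\sigma^\nu,\lambda)\,d\nu(\lambda)<\infty,$$
*where the infimum is over all controls that do not use $\lambda$. The limit is attained by $\sigma^\nu[n_k]$ if $n_k\to\infty$ slowly enough.*

Theorems 2 and 3 follow from Theorem 1 and the next estimate.

**Proposition 2.** *If $\lambda$ is regular, then $|\Delta_t-\theta_{j_t}(\lambda)|\le M(\lambda)\ell^2/\sqrt k$ for all $t\le t_0$, under every control and on every sample path.*

**Remark 2 (The Role of Regularity).** Condition (R2) cannot simply be dropped. Take one resource. Product 1 uses two units and has price 2, product 2 uses one unit and has price $1/2$, and $2\lambda_1>C$. The dual price is 1. Yet $V_s(2c+1)-V_s(2c)\le1/2$, since a seller with $2c$ units can copy one with $2c+1$ and skip its first sale of product 2. Accepting the zero product is therefore free when capacity is odd. Theorem 1 still applies to this network.

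## 5. Examples

Both examples have one resource, unit requirements, $C=1/2$, and two fares $f_1>f_2=1$. We write $\lambda=(\lambda_0,\lambda_1,\lambda_2)$. All such vectors are regular.

**A positive cost of learning.** Let $f_1=2$, and let $\nu$ be uniform on $(0.2,0.6,0.2)$ and $(0.6,0.2,0.2)$. The opportunity cost is 2 at the first vector and 0 at the second. Accepting the high fare is always free, and a wrong decision on the low fare costs 1.

Let $S$ be the number of high-fare requests so far minus the number of empty periods. The posterior-mean rule accepts the low fare if $S<0$ and rejects it if $S>0$. At $S=0$ it is indifferent, and we toss a fair coin. Under the first vector, $S$ spends on average $2.5$ periods at zero and $2.5\sum_{i\ge1}3^{-i}=1.25$ periods below zero. The risk is therefore $0.2\,(2.5/2+1.25)=1/2$, and by symmetry it is the same under the second vector. Both the optimal Bayes gap and the minimax gap converge to exactly $1/2$.

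**No cost of learning.** At $\lambda^\circ=(1/3,1/3,1/3)$ we have $J_0=\varnothing$, so our gap vanishes for every $f_1>1$.

**Proposition 3.**

*(a) Let $f_1=2$, and let $\Lambda$ be a small enough neighborhood of $\lambda^\circ$. Then*
$$\frac1{M\sqrt k}\le\inf_\pi\sup_{\lambda\in\Lambda}G^k_\pi(\lambda)\le M\xi_k,$$
*where the infimum is over controls that do not use $\lambda$.*

*(b) Suppose that a control uses prices only through optimal primal solutions of DLPs. For every large $k$, its gap at $\lambda^\circ$ is at least $1/M$ for $f_1=3/2$ or for $f_1=3$.*

Part (a) shows that the remainder in Theorem 1 is optimal up to logarithms. Part (b) covers PAC under any schedule, and also the rounded control of Li et al. (2024).

## 6. Closing Remarks

We have shown that, at regular rates, the revenue lost through ignorance of demand converges to the risk of a classification problem, and we have solved that problem for priors bounded away from zero rates. Three limitations remain. First, without regularity, Theorem 1 confines the loss to the first few decisions but gives no formula for it. Second, the results are asymptotic: we have not optimized the logarithms, and the final dynamic program is exponential in the number of resources. Third, we assume stationary demand and integer resource requirements.

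## Appendix. Proofs

### A.1. Preliminaries

**Lemma 1.** *Let all capacity and demand vectors be nonnegative.*

*(a) Every optimal solution of $\mathbf{DLP}[c,d]$ is within $M\|(c,d)-(\tilde c,\tilde d)\|$ of an optimal solution of $\mathbf{DLP}[\tilde c,\tilde d]$.*

*(b) For integer $(c,d)$, every optimal solution of the LP is within $M$ of an optimal solution of the integer program, and conversely.*

*(c) For integer $c\ge e_i$, we have $0\le V_s(c)-V_s(c-e_i)\le\bar f$. Hence $|\Delta_t|,\kappa_t\le M$.*

*Proof.* Parts (a) and (b) are Theorems 5 and 1 of Cook et al. (1986). For (c), start from $c-e_i$ and copy the optimal control for $c$. Skip the first sale that does not fit. That sale uses at least one unit of resource $i$, so all later sales fit. ∎

**Lemma 2.** *For each $\delta>0$ there is an $\varepsilon\in(0,\eta]$ with the following property. Let $s\ge M$, and let $\tilde c,d\ge0$ be integer vectors with $\|\tilde c-c\|\le\varepsilon s$ and $\|d-s\lambda\|\le\varepsilon s$. Let $\Psi$ be $H$ or $\varphi$.*

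*(a) If accepting $j$ is $\delta$-safe at $(c,s)$, then $\tilde c\ge A^j$ and $\Psi(\tilde c,d)=f_j+\Psi(\tilde c-A^j,d-e_j)$.*

*(b) If rejecting $j$ is $\delta$-safe at $(c,s)$, then $\Psi(\tilde c,d)=\Psi(\tilde c,d-e_j)$.*

*(c) If resource $i$ has slack at least $\delta s$ in some optimal solution of $\mathbf{DLP}[c,s\lambda]$, then $\Psi(\tilde c,d)=\Psi(\tilde c-e_i,d)$.*

*Proof.* By Lemma 1, the program defining $\Psi(\tilde c,d)$ has an optimal solution in which the relevant quantity ($x_j$, $d_j-x_j$, or the slack) is at least $\delta s-M\varepsilon s-M\ge1$. This gives "$\le$" in each identity. The reverse inequalities are immediate. ∎

**Lemma 3 (Random Diversion).** *Let $\omega$ be an infinite i.i.d. sequence with law $\lambda$. Let $F\ge0$ be an integer vector whose entries sum to $m\ge M$. There is a randomized online procedure that deletes exactly $F_j$ terms of each type $j$ and leaves a sequence $\tilde\omega$ such that:*

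*(a) $\mathbf E g(\tilde\omega)\le2\,\mathbf E g(\omega)+Me^{-m/M}$ for every measurable $g$ with values in $[0,1]$.*

*(b) With probability at least $1-Me^{-m/M}$, all deletions occur among the first $m^3$ terms.*

*Proof.* Put $r=\lfloor\eta m^3/2\rfloor$. A *$j$-filter* draws $I$ uniformly from $\{1,\dots,r\}$ and deletes the $I$th term of type $j$ from its input.

Suppose the input is i.i.d. The runs of other terms that precede successive $j$'s are independent and have geometric lengths. Given $I=i$, the filter merges runs $i$ and $i+1$. The merged run has length $h$ with probability $(h+1)\lambda_j^2(1-\lambda_j)^h$, whereas an ordinary run has length $h$ with probability $\lambda_j(1-\lambda_j)^h$. Given the lengths, the contents of the runs have their usual law. Averaging over $i$, the output has density $W=\lambda_jS_r/r$ with respect to the i.i.d. law, where $S_r$ is the position of the $r$th $j$.

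Under the i.i.d. law, $\mathbf EW^2\le2$. Hoeffding's inequality for the number of $j$'s among the first $\lfloor r(1+\frac1{2m})/\lambda_j\rfloor$ terms gives
$$\mathbf P\big(W>1+\tfrac1{2m}\big)\le e^{-\eta r/(4m^2)}\le e^{-m/M}.$$
By the Cauchy–Schwarz inequality,
$$\mathbf Eg(\text{output})\le\big(1+\tfrac1{2m}\big)\mathbf Eg(\omega)+Me^{-m/M}.$$

Now run $m$ independent filters in series, $F_j$ of them for type $j$. Apply the last inequality to the first filter, with $g$ replaced by its expectation after the remaining filters, and repeat. Since $(1+\frac1{2m})^m\le2$, this proves (a).

Each deleted term is among the first $r+m$ terms of its type in $\omega$. Since $r+m\le3\eta m^3/4$, Hoeffding's inequality gives (b). ∎

### A.2. Proof of Proposition 1

Let $D$ be the vector of request counts in the first $\tau-\ell$ periods, and let $y$ be the vector of sales that the given control makes in them. Define
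$$U(c,d)=\max\{f'z+V_\ell(c-Az):\ z\text{ integer},\ 0\le z\le d,\ Az\le c\}.$$
For every control, $f'y+V_\ell(c-Ay)\le U(c,D)$. Hence $V_\tau(c)\le\mathbf EU(c,D)$. We will show that the given control satisfies
$$\mathbf E\big[U(c,D)-f'y-V_\ell(c-Ay)\big]\le M\ell^2/\sqrt k.\tag{2}$$
This proves the first claim. Since an all-safe control exists, it also gives
$$0\le\mathbf EU(c,D)-V_\tau(c)\le M\ell^2/\sqrt k.\tag{3}$$
For the second claim, consider an all-safe control that makes the given decision if $j$ is requested in its first period. By (1), its gap is at least $\eta$ times the cost of that decision.

**Step 1: Safe decisions preserve hindsight values.** Take $\varepsilon$ from Lemma 2. Let $\mathcal E$ be the event that, for every $s\in(\ell,\tau]$, the request counts in the last $s-\ell$ of the first $\tau-\ell$ periods are within $\varepsilon s/2$ of $(s-\ell)\lambda$. Hoeffding's inequality gives $\mathbf P(\mathcal E^c)\le Me^{-\ell/M}$. The integrand in (2) is at most $k\bar f$, so we may disregard $\mathcal E^c$.

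Let $b$ and $N$ be nonnegative integer vectors with $b\le c$, $\|b\|\le\varepsilon\ell$ and $\|N-\ell\lambda\|\le\varepsilon\ell/2$. On $\mathcal E$, apply Lemma 2 in each period. Take $\tilde c$ to be the current capacity minus $b$, and $d$ to be $N$ plus the part of $D$ not yet processed. By induction,
$$b\le c-Ay,\qquad H(c-b,D+N)=f'y+H(c-Ay-b,N).\tag{4}$$
Taking $b=0$ and $N=\lfloor\ell\lambda\rfloor$ gives
$$H(c,D)\le f'y+M\ell.\tag{5}$$
Since $U\le H+\ell\bar f$, the integrand in (2) is at most $M\ell$ on $\mathcal E$.

**Step 2: Local periodicity.** Call $D$ *separated* if
$$|(p-\tilde p)'c+(\mu-\tilde\mu)'D|>M_1\ell$$
for every two dual vertices such that $\mu-\tilde\mu$ is not a constant vector. Here $M_1$ is a large constant. For such a pair, $(\mu-\tilde\mu)'D$ is a sum of at least $k/4$ bounded i.i.d. variables, each with variance at least $1/M$. By the Berry–Esseen theorem, $D$ fails to be separated with probability at most $M\ell/\sqrt k$. Within $\mathcal E$, this failure contributes at most $M\ell^2/\sqrt k$ to (2).

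From now on, fix a history of the first $\tau-\ell$ periods that lies in $\mathcal E$ and has $D$ separated. On $\mathcal E$, every entry of $D$ exceeds $2\ell$. Let $(p,\mu)$ be an optimal dual vertex at $(c,D)$.

Suppose that $\tilde c\ge0$, $\|\tilde c-c\|\le a\ell$ and $\|d-D\|\le2\ell$. For $M_1$ large, every vertex $(\tilde p,\tilde\mu)$ that is optimal at $(\tilde c,d)$ has $\tilde\mu-\mu$ constant. In this region, therefore,
$$\varphi(\tilde c,\tilde d)-\varphi(\tilde c,d)=\mu'(\tilde d-d)\quad\text{whenever $d$ and $\tilde d$ have equal sums.}\tag{6}$$

We claim that there is an integer $q\ge1$, depending only on $A$, such that
$$H(\tilde c,\tilde d)-H(\tilde c,d)=\mu'(\tilde d-d)\tag{7}$$
whenever $\tilde c$ is an integer vector as above and $d,\tilde d$ are integer vectors between $D$ and $D+\ell\mathbf 1$ that have equal sums and are congruent modulo $q$.

Two such vectors are joined, within that box, by steps $qw$ with $w=e_i-e_j$. By symmetry, it suffices to prove that $H(\tilde c,d+qw)\ge H(\tilde c,d)+q\mu'w$.

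Let $z$ attain $H(\tilde c,d)$, and let $x$ be an LP optimum within $M$ of $z$. Let $\tilde x$ be an LP optimum at $(\tilde c,d+\ell w)$. Moving the solution by $g$ and the demand by $\gamma w$ changes the slacks of the constraints by the entries of $g$, $\gamma w-g$ and $-Ag$. Consider the cone of pairs $(g,\gamma)$ with $\gamma\ge0$ for which each of these entries has the same weak sign as it has for $(\tilde x-x,\ell)$.

Over all $w$ and all sign patterns, there are finitely many such cones, and each is rational and polyhedral. Fix integer generators for them. Let $q$ be a common multiple of the positive $\gamma$-coordinates of these generators. By Carathéodory's theorem,
$$(\tilde x-x,\ell)=\sum_r\alpha_r(g_r,\gamma_r),$$
with at most $|\mathcal J|+1$ generators and all $\alpha_r>0$.

Because the signs agree, $x+\alpha_rg_r$ is feasible at $(\tilde c,d+\alpha_r\gamma_rw)$. So (6) gives $f'g_r\le\gamma_r\mu'w$. Also by (6), the $\alpha_r$-weighted sum of these inequalities is an equality. Hence each of them is an equality.

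Choose $r$ with $\alpha_r\gamma_r\ge\ell/(|\mathcal J|+1)$. Then $\gamma_r\ge1$ and $\alpha_r\ge\ell/M$. A slack that decreases along $(g_r,\gamma_r)$ does so at an integer rate. It is therefore at least $\alpha_r$ at $x$, and at least $\alpha_r-M$ at $z$. For large $k$, the integer point $z+(q/\gamma_r)g_r$ is thus feasible at $(\tilde c,d+qw)$. Its value is $H(\tilde c,d)+q\mu'w$, which proves (7).

**Step 3: A monotone benchmark.** For $0\le s\le\ell$, let
$$u_s=\max\big\{f'z+V_s(c-Az)-\mu'(d+s\lambda)\big\}.$$
The maximum is over integer $d\ge D$ such that the entries of $d-D$ sum to $\ell-s$, and over integer $z$ with $0\le z\le d$ and $Az\le c$. By the Bellman equation, the objective for $s+1$ is a $\lambda$-average of feasible objectives for $s$. Hence $u_{s+1}\le u_s$.

Put $v=f'y+V_\ell(c-Ay)-\mu'(D+\ell\lambda)$. The integrand in (2) equals $u_\ell-v$, and (5) gives
$$v\le u_\ell\le\dots\le u_0\le v+M\ell.$$

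Let $m=\lfloor\ell^{1/4}\rfloor$. In Step 4 we show that, for $m^3\le h\le\varepsilon\ell/(4a)$,
$$u_{h-m^3}-v\le2\,(u_{h-m^3}-u_h)+M\ell e^{-m/M}.\tag{8}$$
Rearranged, this says
$$u_h-v\le\tfrac12(u_{h-m^3}-v)+M\ell e^{-m/M}.$$
We can apply it at $h=m^3,2m^3,\dots$ at least $m/M$ times. Hence $u_\ell-v\le M\ell e^{-m/M}$. Since $m$ has order $\log^{5/4}k$, this is at most $M/\sqrt k$, and (2) follows.

**Step 4: Proof of (8).** Let $(z^*,d^*)$ attain $u_h$. Let $b$ be the componentwise minimum of $c-Az^*$ and $ah\mathbf 1$. At most $ah$ units of a resource can be used in $h$ periods, so $V_h(b)=V_h(c-Az^*)$. Also $H(c-b,d^*)\ge f'z^*$.

Consider a *virtual seller* who acts optimally with capacity $b$ and $h$ periods. Given a request sequence $\omega$, let $\tilde N$ and $\tilde y$ be its request counts and sales in the first $m^3$ periods. Put
$$Z(\omega)=f'(z^*+\tilde y)+V_{h-m^3}(b-A\tilde y)-\mu'\big(d^*+\tilde N+(h-m^3)\lambda\big).$$
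For i.i.d. $\omega$, we have $\mathbf EZ(\omega)=u_h$. For every $\omega$, the pair $(z^*+\tilde y,\,d^*+\tilde N)$ is feasible in the definition of $u_{h-m^3}$. Thus
$$0\le u_{h-m^3}-Z(\omega)\le M\ell.\tag{9}$$

We now construct a control for the real last $\ell$ periods. It sets aside the capacity $b$, which is available by (4), and proceeds in three stages.

*Stage 1.* For $\ell-h-m$ periods, it makes $\delta$-safe decisions with respect to the capacity not set aside and the horizon that ends $h$ periods before the true end. Let $N^1$ be the request counts in this stage, $R^1$ its revenue, and $c^1$ the capacity not set aside that remains afterwards.

*Stage 2.* It chooses an integer vector $F\ge0$ with entries summing to $m$ such that
$$\|F-m\lambda\|\le M,\qquad D+N^1+F\equiv d^*\pmod q.$$
Such a vector exists. Choose all entries but one in the required residue classes; the last is then in its class because the two sides have equal sums.

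During the next $m+m^3$ periods, the control diverts $F$ requests by the procedure of Lemma 3. It serves them from $c^1$ according to a solution attaining $H(c^1,F)$. It passes the first $m^3$ undiverted requests to the virtual seller, who serves them from $b$, and it rejects any others.

*Stage 3.* It acts optimally in the last $h-m^3$ periods.

Let $X$ be $f'y$, plus the revenue of Stages 1 and 2, plus $V_{h-m^3}$ of the capacity then left, minus
$$\mu'\big(D+\text{request counts of Stages 1 and 2}+(h-m^3)\lambda\big).$$
The control is feasible, so $\mathbf EX\le v$. Also $X\ge v-M\ell$ on every path.

With probability at least $1-Me^{-m/M}$, both of the following hold:

- All diversions are completed in Stage 2.
- For every $s>m$, the counts in the last $s-m$ periods of Stage 1 are within $\varepsilon s/8$ of $(s-m)\lambda$.

On this event, Lemma 2 applied in each period of Stage 1 gives
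$$R^1+H(c^1,F)=H(c-Ay-b,\,N^1+F).$$
Moreover, $\|b\|\le\varepsilon\ell/4$ and $\|N^1+F-\ell\lambda\|\le\varepsilon\ell/8+M+h\le\varepsilon\ell/2$. So (4) and (7) give
$$f'y+R^1+H(c^1,F)=H(c-b,\,D+N^1+F)\ge f'z^*+\mu'(D+N^1+F-d^*).$$
The request counts of Stage 2 are $F+\tilde N$, and at least $b-A\tilde y$ of capacity remains. Hence $X\ge Z(\tilde\omega)$ on this event, where $\tilde\omega$ is the undiverted sequence. It follows that
$$v\ge\mathbf EZ(\tilde\omega)-M\ell e^{-m/M}.$$
Finally, condition on Stage 1 and apply Lemma 3(a) to the function in (9), divided by $M\ell$. This gives
$$\mathbf E[u_{h-m^3}-Z(\tilde\omega)]\le2\,(u_{h-m^3}-u_h)+M\ell e^{-m/M}.$$
The last two displays prove (8). ∎

### A.3. Proof of Theorem 1

Consider a decision in Step 2 or Step 3 of the algorithm, made with capacity $c$ and $s$ periods left. Suppose that the estimate it uses is within a small constant $\varepsilon_1$ of $\lambda$. The data of the LP it uses, multiplied by $k$ in Step 2, are then within $M(\varepsilon_1+1/\log k)s$ of $(c,s\lambda)$. The chosen action receives at least half of the estimated demand in that LP. By Lemma 1(a), the decision is $\eta/4$-safe if $\varepsilon_1$ is small enough, and in particular it is feasible. Also,
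$$\mathbf P(\|\hat\lambda(t)-\lambda\|>\varepsilon_1)\le Me^{-t/M}.$$

For $n<t\le t_0$, Proposition 1 and Lemma 1(c) therefore give $\mathbf E\kappa_t\le Me^{-t/M}+M\ell^2/\sqrt k$. These periods contribute at most $M(e^{-n/M}+\xi_k)$ to (1).

Next consider the periods after $t_0$. An inaccurate $\hat\lambda(t_0)$ contributes at most $k\bar f\,Me^{-t_0/M}\le M\xi_k$. Otherwise all decisions in Step 3 are safe. By Proposition 1, the remaining loss would be at most $M\ell^2/\sqrt k$ if Step 4 used the true rates.

It remains to account for the estimate in Step 4. Replacing $\lambda$ by $\hat\lambda$ changes the law of $\ell$ requests by at most $\ell\|\hat\lambda-\lambda\|_1$ in total variation. It thus changes the expected revenue of any control over those periods by at most $\bar f\ell^2\|\hat\lambda-\lambda\|_1$. So Step 4 adds at most
$$2\bar f\ell^2\,\mathbf E\|\hat\lambda(k-\ell)-\lambda\|_1\le M\ell^2/\sqrt k.$$
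This proves the first inequality of the theorem. The second follows from (1). ∎

### A.4. Proof of Proposition 2

Constants in this subsection may depend on $C$ and $\lambda$. By (R1), some product $o$ has $x_o<\lambda_o$ in an optimal solution of $\mathbf{DLP}[C,\lambda]$. By complementary slackness, every optimal dual vertex satisfies
$$\mu_o=0,\qquad p'A^j=f_j-\mu_j\ \ (j\notin J_0),\qquad p_i=0\ \ (i\in I_0).$$
This has two consequences. First, two different optimal vectors $\mu$ never differ by a constant vector, so $\mu(\zeta)$ is almost surely unique. Second, by (R2), $\mu$ determines $p'A^j$ for every $j$. Thus $\theta_j$ is well defined.

Let $k-t_0\le\tau\le k$, let $c$ be an integer vector with $\|c-kC\|=O(t_0)$, and let $D$ count $\tau-\ell$ requests. Put $Y=U-\varphi$. Then $|Y|\le M\ell$ by Lemma 1(b), and (3) gives
$$V_\tau(c)=\mathbf E\varphi(c,D)+\mathbf EY(c,D)+O(\ell^2/\sqrt k).\tag{10}$$

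**The term $Y$.** Since $c\ge a\ell\mathbf 1$,
$$U(c,d)=\max\{H(c-b,d)+V_\ell(b):\ b\text{ integer},\ 0\le b\le a\ell\mathbf 1\}.$$
Apply Lemma 2 at the state $(kC,k)$, with a small $\delta=\delta(\lambda)$, to $\varphi$ and to every term of this maximum. For $d$ within a small constant times $k$ of $k\lambda$, we obtain
$$Y(c-e_i,d)=Y(c,d)\quad(i\in I_0),$$
$$Y(c-A^j,d)=Y(c,d+e_j)=Y(c,d+e_j-e_o)\quad(j\notin J_0).$$
The vector $D$ lies in this range except with exponentially small probability.

The laws of $D$ and $D+e_j-e_o$ are within $O(k^{-1/2})$ in total variation. Indeed, for $j\ne o$ and given the other coordinates, the change is a unit shift of a binomial variable, whose number of trials has order $k$ except with exponentially small probability.

So shifting $c$ by any of the generators in (R2) changes $\mathbf EY(c,D)$ by $O(\ell/\sqrt k)$. Every column of $A$ is a fixed integer combination of these generators. Hence, for all $j$,
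$$\mathbf EY(c,D)-\mathbf EY(c-A^j,D)=O(\ell/\sqrt k).\tag{11}$$

**The term $\varphi$.** Put $\bar D=D-\mathbf ED$. At both $(c,D)$ and $(c-A^j,D)$, the dual vertex $(p,\mu)$ has value
$$k(p'C+\mu'\lambda)+\mu'\bar D+O(\ell).$$
Except with exponentially small probability, only vertices that are optimal for $\mathbf{DLP}[C,\lambda]$ can attain the minimum. By the Berry–Esseen theorem, with probability $1-O(\ell/\sqrt k)$, the values $\mu'\bar D$ for distinct optimal $\mu$ are farther apart than the $O(\ell)$ terms.

On this event, both minima are attained at vertices with $\mu=\mu(\bar D)$. The difference $\varphi(c,D)-\varphi(c-A^j,D)$ lies between the values of $p'A^j$ at those two vertices, and both values equal $p(\bar D)'A^j$. Off this event, the difference is bounded.

The set of vectors for which a given $\mu$ is the minimizer is a convex cone. For normalized i.i.d. sums with finite third moment and nonsingular covariance, the Gaussian approximation error is $O(k^{-1/2})$ uniformly over convex sets (Bentkus 2003). We apply this in the hyperplane of vectors whose entries sum to zero, and obtain
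$$\mathbf E[\varphi(c,D)-\varphi(c-A^j,D)]=\theta_j+O(\ell/\sqrt k).$$

Together with (10) and (11), this gives $V_\tau(c)-V_\tau(c-A^j)=\theta_j+O(\ell^2/\sqrt k)$. Every capacity reachable by time $t_0$ is within $O(t_0)$ of $kC$, and every request is feasible there. ∎

### A.5. Proofs of Theorems 2 and 3

Given a control $\pi$ that does not use $\lambda$, let $\sigma^\pi_t(j_1,\dots,j_t)$ be its conditional probability of accepting in period $t$. This function does not depend on $\lambda$. For regular $\lambda$ and $n\le t_0$, Proposition 2 gives
$$\Big|\sum_{t\le n}\mathbf E\kappa^\pi_t-L_n(\sigma^\pi,\lambda)\Big|\le n\,M(\lambda)\ell^2/\sqrt k.\tag{12}$$

**Theorem 2.** Part (a) follows from (1), (12), and Theorem 1 with $n=t_0$.

For (b), note that a rule is a countable family of numbers in $[0,1]$. So $\sigma^{\pi^k}$, extended arbitrarily beyond period $k$, converges coordinatewise to a rule $\sigma$ along a further subsequence. For fixed $n$, the sum $L_n$ involves finitely many coordinates. Thus (1) and (12) give $\liminf G^k_{\pi^k}(\lambda)\ge L_n(\sigma,\lambda)$ for every regular $\lambda$. Now let $n\to\infty$.

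For (c), complementary slackness gives $\theta_j\le f_j$ if $x_j>0$ in some optimal solution of $\mathbf{DLP}[C,\lambda]$. It gives $\theta_j\ge f_j$ if $x_j<\lambda_j$ in some optimal solution. The first fact proves the claim for $J_0=\varnothing$. By both facts and Lemma 1(a), the LP rule incurs no risk in period $t$ when $\|\hat\lambda(t)-\lambda\|\le\varepsilon_1$. Its total risk is at most $\sum_tMe^{-t/M}\le M$. ∎

**Theorem 3.** Given $j_1,\dots,j_t$, the posterior expected cost of accepting exceeds that of rejecting by $\mathbf E_\nu[\theta_{j_t}\mid j_1,\dots,j_t]-f_{j_t}$. Decisions do not affect observations. Hence $\sigma^\nu$ minimizes $\int L_n(\sigma,\lambda)\,d\nu$ for every $n$. Call the minimum $L_n^*$. By monotone convergence, $L_n^*$ increases to $L^*=\int L(\sigma^\nu,\lambda)\,d\nu$. By Theorem 2(c), $L^*\le M$.

Fix $n$. For all large $k$, the supremum over $\pi$ of the left side of (12) is at most $Mn$, uniformly in $\lambda$, by Lemma 1(c). It tends to zero at every regular $\lambda$. By dominated convergence, its $\nu$-integral tends to zero. Therefore (1) and Theorem 1 give
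$$L_n^*\le\liminf_k\inf_\pi\int G^k_\pi\,d\nu\le\limsup_k\int G^k_{\sigma^\nu[n]}\,d\nu\le L_n^*+Me^{-n/M}.$$
Letting $n\to\infty$ proves the limit. A diagonal argument gives the sequence $n_k$. ∎

### A.6. Proof of Proposition 3

Let $B$ be the event that, with two periods left, one unit remains and a low-fare request arrives. We first show that there is a $\gamma>0$ such that, for $f_1\in\{3/2,2,3\}$ and large $k$,
$$G^k_\pi(\lambda^\circ)\le\gamma\quad\Longrightarrow\quad\mathbf P_{\lambda^\circ}(B)\ge\gamma.\tag{13}$$

At $\lambda^\circ$, the DLP has a unique nondegenerate solution that sells both products. So $V_{\rm DLP}-V_k(C^k)\le M$ (Jasin and Kumar 2012; Jasin 2015, Theorem 2). Direct calculation gives
$$V_{\rm DLP}-\mathbf E R_\pi=\mathbf E[\text{unsold units}]+(f_1-1)\,\mathbf E[\text{rejected high fares}].$$
If the gap is at most 1, both expectations are therefore at most $M$.

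Let $c$ be the capacity with $s$ periods left. If $c=0$, then on average $s/3$ high fares are rejected. If $c\ge s$, then on average at least $s/3$ units are unsold. Thus, for a large constant $s$, we have $1\le c\le s-1$ with probability at least $1/2$.

Given such a $c$, with probability $3^{-(s-1)}$ the next periods bring $c-1$ high fares, then $s-1-c$ empty periods, and then a low fare. In that case $B$ occurs unless one of those high fares is rejected. An extra unit is worth at most $f_1$, and it is worthless if no further request arrives. So each such rejection costs at least $3^{-s}$. By (1),
$$\mathbf P_{\lambda^\circ}(B)\ge\tfrac12\,3^{-(s-1)}-3^sG^k_\pi(\lambda^\circ),$$
which proves (13).

On $B$, the opportunity cost is $\Delta_{k-1}=f_1\lambda_1+\lambda_2$. Whenever $\mathbf P_{\lambda^\circ}(B)\ge\gamma$, one of the two decisions is made on $B$ with probability at least $\gamma/2$.

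For (a), let $\lambda^\pm=(1/3\mp\beta,\ 1/3\pm\beta,\ 1/3)$ with $\beta=\beta_0/\sqrt k$. By Pinsker's inequality, for a small constant $\beta_0$, the laws of all $k$ requests under $\lambda^\pm$ and $\lambda^\circ$ are within $\gamma/4$ in total variation. Under $\lambda^\pm$, we have $\Delta_{k-1}=1\pm2\beta$ on $B$. So either $G^k_\pi(\lambda^\circ)>\gamma$, or the gap at $\lambda^+$ or $\lambda^-$ is at least $2\beta\cdot\gamma/4$. This is the lower bound.

For the upper bound, accept everything during $(0,t_0]$. These decisions are $1/10$-safe for all $\lambda$ near $\lambda^\circ$. Proposition 1 and Theorem 1 then give a gap of at most $M\xi_k$, uniformly in that neighborhood.

For (b), the optimal sales of the two products in every DLP are the same for all $f_1>1$. The control therefore behaves identically for $f_1=3/2$ and $f_1=3$. On $B$, rejecting costs $1/6$ in the first case, and accepting costs $1/3$ in the second. By (13), one of the two gaps is at least $\gamma/12$. ∎
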